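# A Direct Proof of the Discretization Bound for Moment Ambiguity Sets in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Xu proved that an ambiguity set defined by equality and semidefinite moment conditions differs from its restriction to a finite grid, in the Kantorovich metric, by at most a constant times the mesh size. They assume a bounded support, Lipschitz moment functions and a Slater type condition on a subset of the grid. Their proof rests on a Hoffman lemma obtained from a minimax theorem and conic duality. We prove the theorem in a few lines, without duality or an intermediate error bound: a feasible distribution is rounded to the grid, and the change in its moments is cancelled by one convex combination. The constant $2/\epsilon_0+1$ in their bound, where $\epsilon_0$ is the Slater radius, improves to $1/\epsilon_0$. For completeness we also derive the resulting estimates for two-stage problems whose total cost is continuous in the decision and uniformly Lipschitz in the random vector.

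**Key Words.** Distributionally robust optimization, moment conditions, Slater type condition, discrete approximation, Kantorovich metric

## 1 Introduction

Our subject is the two-stage distributionally robust optimization (DRO) problem

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[F(x,\xi)],\qquad F(x,\xi):=f_1(x,\xi)+v(x,\xi). \tag{1.1}$$

Here $X\subset\mathbb R^n$ is nonempty and compact, $f_1$ is the first stage cost, $v$ is the optimal second stage cost, and the ambiguity set $\mathcal P$ consists of distributions on $\Xi\subset\mathbb R^l$. Scenario decomposition methods need finitely many scenarios. One therefore replaces $\mathcal P$ by a set $\mathcal P_N$ of distributions on $N$ points and asks how far apart the two sets are.

For moment conditions this question has been approached through error bounds of Hoffman type, of the kind developed in [12, 14]. Liu, Pichler and Xu [4] obtain a bound linear in the mesh size under the Slater condition, which excludes equality constraints; see also the account in [3]. Liu, Yuan and Zhang [5] treat scalar equalities and inequalities. Tanaka and Toda [13] study the related problem of discretizing one density with exact moments, using entropy minimization. Chen, Sun and Xu [1, Theorem 3.1] allow equalities and semidefinite inequalities together. This is the main approximation theorem of [1], and it is the result we reprove.

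The device we use is classical. Restoring feasibility in a convex system by a convex combination is due to Robinson [10, 11], and in [11] the auxiliary point depends on the residual, as it does here. For probability measures, mixing with a fixed strictly feasible measure underlies the error bound in [4]. Our observation is that the Slater type condition directly supplies a probability measure on the grid that cancels the rounding error, equalities included. The contributions are as follows.

- We prove [1, Theorem 3.1] from the definitions, under its own hypotheses and with a smaller constant (Theorem 2.1). An example shows that the new bound is tight.

- We show that the Slater type condition on $\Xi$ suffices, in place of the condition on a subset of the grid, once the mesh size is below an explicit threshold (Corollary 2.1).

Sections 2.1 and 2.2 contain the whole proof of the main theorem. Sections 2.3 and 2.4 treat the other two ambiguity sets of [1], and Section 3 passes to optimal values and solutions. Those three sections use known arguments and are included so that the consequences for (1.1) can be checked here. The appendix recovers the Hoffman lemma of [1] as a by-product.

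## 2 Discrete approximation of the ambiguity set

### 2.1 Preliminaries on the Kantorovich metric

Throughout, $\Xi$ is a bounded Borel set of diameter $D$, and $\mathscr P(A)$ denotes the Borel probability measures on $A\subset\Xi$. The Kantorovich metric is

$$\mathsf{dl}_K(P,Q):=\sup\big\{|\mathbb E_P[g]-\mathbb E_Q[g]| : g:\Xi\to\mathbb R\text{ is 1-Lipschitz}\big\},$$

and $\mathbb H(\cdot,\cdot;\mathsf{dl}_K)$ is the associated Hausdorff distance. By its definition, $\mathsf{dl}_K$ is convex in each argument. It is at most $D$, because the values of a 1-Lipschitz function lie in an interval of length $D$.

Let $\Xi^N=\{\xi_1,\dots,\xi_N\}\subset\Xi$. Let $\pi(\xi)$ be the point of $\Xi^N$ nearest to $\xi$, with ties going to the smallest index. The mesh size is

$$\beta_N:=\sup_{\xi\in\Xi}\|\xi-\pi(\xi)\|.$$

The Voronoi projection of $P$ is $P^\pi:=P\circ\pi^{-1}\in\mathscr P(\Xi^N)$, cf. [7]. If $g$ is $L$-Lipschitz, then

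$$|\mathbb E_P[g]-\mathbb E_{P^\pi}[g]|\le \mathbb E_P|g(\xi)-g(\pi(\xi))|\le L\beta_N. \tag{2.1}$$

In particular, $\mathsf{dl}_K(P,P^\pi)\le\beta_N$.

### 2.2 Moment conditions

Let $\mathbb S:=\mathcal S^{n_1\times n_1}\times\cdots\times\mathcal S^{n_q\times n_q}$ be a product of spaces of symmetric matrices, with the Frobenius product $\bullet$ and norm $\|\cdot\|$. Let $\rho$ be the norm of the element whose entries all equal $1$. Given $\Psi:\Xi\to\mathbb S$ and $\mu\in\mathbb S$, put $\Phi:=\Psi-\mu$ and introduce the closed convex cone

$$\mathcal K:=\{k\in\mathbb S: k_i=0\text{ for }i\le p,\ \ k_i\preceq0\text{ for }i>p\}.$$

The ambiguity set and its discretization are

$$\mathcal P:=\{P\in\mathscr P(\Xi):\mathbb E_P[\Phi]\in\mathcal K\},\qquad \mathcal P_N:=\mathcal P\cap\mathscr P(\Xi^N).$$

**Assumption 2.1 (Slater type condition, [1, Assumption 3.1])** *There are a Borel set $\bar\Xi\subset\Xi$ and a number $\epsilon_0>0$ with*

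$$\epsilon_0\mathcal B\subset\operatorname{int}\Big\{\Big(R(\bar\Xi)-1,\ \int\Psi\,dR-\mu-k\Big):R\in\mathscr M_+(\bar\Xi),\ k\in\mathcal K\Big\},$$

*where $\mathcal B$ is the closed unit ball of $\mathbb R\times\mathbb S$ and $\mathscr M_+(\bar\Xi)$ is the set of finite nonnegative measures on $\bar\Xi$.*

In [1] the ambient space is written with the symbols $\mathcal S_+$, but Example 3.1 and the proof there use the full ball, as we do.

Apply the assumption at a point $(0,z)$. The first coordinate says that $R$ has mass one. Hence

$$\text{for every }z\in\mathbb S\text{ with }\|z\|\le\epsilon_0\text{ there is }R\in\mathscr P(\bar\Xi)\text{ with }\mathbb E_R[\Phi]-z\in\mathcal K. \tag{2.2}$$

**Theorem 2.1 (Discretization error under moment conditions)** *Suppose: (a) Assumption 2.1, or merely (2.2), holds with $\bar\Xi\subset\Xi^N$; (b) $\Xi$ is bounded, with diameter $D$; (c) every entry of $\Psi$ is $L$-Lipschitz on $\Xi$. Then*

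$$\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_K)\ \le\ \frac{\epsilon_0+L\rho D}{\epsilon_0+L\rho\beta_N}\,\beta_N\ \le\ \Big(1+\frac{L\rho D}{\epsilon_0}\Big)\beta_N. \tag{2.3}$$

**Proof.** Since $\mathcal P_N\subset\mathcal P$, it is enough to approximate a given $P\in\mathcal P$ by a member of $\mathcal P_N$. Put $t:=L\rho\beta_N/\epsilon_0$. By (2.1), applied to each entry of $\Phi$, we can write

$$\mathbb E_P[\Phi]-\mathbb E_{P^\pi}[\Phi]=tz\qquad\text{with }\|z\|\le\epsilon_0.$$

Take $R$ from (2.2) for this $z$, and set

$$Q:=\frac{P^\pi+tR}{1+t}\in\mathscr P(\Xi^N).$$

As $\mathcal K$ is a convex cone,

$$(1+t)\,\mathbb E_Q[\Phi]=\mathbb E_P[\Phi]+t\,(\mathbb E_R[\Phi]-z)\in\mathcal K,$$

so $Q\in\mathcal P_N$. Finally,

$$\mathsf{dl}_K(P,Q)\le\frac{\mathsf{dl}_K(P,P^\pi)+t\,\mathsf{dl}_K(P,R)}{1+t}\le\frac{\beta_N+tD}{1+t},$$

which is (2.3). ■

Theorem 3.1 of [1] gives the bound $(1+L\rho DC_1)\beta_N$ with $C_1\ge2/\epsilon_0+1$, for large $N$ and assuming $\beta_N\to0$. It therefore follows from (2.3). The proof differs from the earlier ones in three respects.

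(a) The proof in [1] estimates the total variation distance from $P^\pi$ to $\mathcal P_N$. It exchanges an infimum and a supremum using weak compactness and Fan's minimax theorem, dualizes a conic moment problem, bounds the optimal multipliers, and converts back to $\mathsf{dl}_K$. None of these steps occurs above, since the nearby feasible measure is written down.

(b) Both [1] and [4] first prove an error bound in terms of the constraint violation and then estimate the violation of $P^\pi$. We cancel the change in the moments itself. No distance to $\mathcal K$ or positive part of a matrix is needed, and equalities and inequalities are handled in the same line.

(c) Mixing with a fixed feasible measure, as under the Slater condition, shrinks an error in an equality but cannot remove it. This is why $R$ must depend on $z$.

The next example shows that (2.3) is tight.

**Example 2.1** Let $\beta,\epsilon>0$ with $\beta+\epsilon\le1$. Take $\Xi=\{a,b,c\}\subset\mathbb R^2$ with $\|a-b\|=\beta$ and $\|a-c\|=\|b-c\|=1$, and let $\bar\Xi=\Xi^N=\{b,c\}$. Impose the single condition $\mathbb E_P[\Psi]\le0$, where

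$$\Psi(a)=0,\qquad\Psi(b)=\beta,\qquad\Psi(c)=-\epsilon.$$

Then $L=\rho=D=1$ and $\beta_N=\beta$, and (2.2) holds with $\epsilon_0=\epsilon$ and the Dirac measure $R=\delta_c$. We have $\delta_a\in\mathcal P$, while every $Q\in\mathcal P_N$ puts mass at least $\beta/(\epsilon+\beta)$ on $c$. Thus

$$\mathsf{dl}_K(\delta_a,Q)=\mathbb E_Q\|\xi-a\|\ge\frac{\epsilon+1}{\epsilon+\beta}\,\beta,$$

and the first inequality in (2.3) is an equality.

A sampled grid will usually not contain a prescribed set $\bar\Xi$. For fine grids this requirement can be dropped, by the separation argument for Rådström's cancellation law [9].

**Corollary 2.1** *Suppose that (2.2) holds with $\bar\Xi=\Xi$, that (b) and (c) of Theorem 2.1 hold, and that $L\rho\beta_N<\epsilon_0$. Then $\mathcal P_N\ne\emptyset$ and $\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_K)\le(1+L\rho D/\epsilon_0)\beta_N$.*

**Proof.** Put $\epsilon_1:=\epsilon_0-L\rho\beta_N$. The set $C:=\operatorname{conv}\Phi(\Xi^N)-\mathcal K$ is closed and convex. For a unit vector $\lambda\in\mathbb S$, (2.2) gives $R\in\mathscr P(\Xi)$ and $k\in\mathcal K$ with $\mathbb E_R[\Phi]-k=\epsilon_0\lambda$. By (2.1), the point $w:=\mathbb E_{R^\pi}[\Phi]-k\in C$ satisfies $\lambda\bullet w\ge\epsilon_1$.

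Hence no point of norm at most $\epsilon_1$ can be strictly separated from $C$, and all such points belong to $C$. This is (2.2) with $\Xi^N$ and $\epsilon_1$ in place of $\bar\Xi$ and $\epsilon_0$. Taking $z=0$ shows that $\mathcal P_N\neq\emptyset$, and the first bound in (2.3) becomes $(\epsilon_1+L\rho D)\beta_N/\epsilon_0$. ■

### 2.3 Kantorovich ball

Let $B(P,r)$ be the closed $\mathsf{dl}_K$-ball in $\mathscr P(\Xi)$ with centre $P$ and radius $r$, and let $B_N(P,r):=B(P,r)\cap\mathscr P(\Xi^N)$. Rounding and mixing are already used for these sets in [1]. We merge that step with the change of centre and radius, for which [1] cites [8].

**Proposition 2.1 (cf. [1, Theorem 3.2])** *For $P\in\mathscr P(\Xi)$, $P_N\in\mathscr P(\Xi^N)$ and $r_1,r_2\ge0$,*

$$\mathbb H(B(P,r_1),B_N(P_N,r_2);\mathsf{dl}_K)\le\mathsf{dl}_K(P,P_N)+2\beta_N+|r_1-r_2|.$$

**Proof.** If $s:=\mathsf{dl}_K(Q,M)>r$, then the mixture $\frac rsQ+(1-\frac rs)M$ has distance $r$ from $M$ and distance $s-r$ from $Q$. So in every case some mixture of $Q$ and $M$ lies in $B(M,r)$ and within $(s-r)_+$ of $Q$.

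Write $d:=\mathsf{dl}_K(P,P_N)$. For $Q\in B_N(P_N,r_2)$, mixing with $P$ gives a point of $B(P,r_1)$ within $(d+r_2-r_1)_+$ of $Q$. For $Q\in B(P,r_1)$, we have $\mathsf{dl}_K(Q^\pi,P_N)\le\beta_N+r_1+d$. Mixing $Q^\pi$ with $P_N$ then gives a point of $B_N(P_N,r_2)$ within $\beta_N+(\beta_N+r_1+d-r_2)_+$ of $Q$. ■

### 2.4 $\phi$-divergence

Fix a grid $\{\zeta_1,\dots,\zeta_V\}\subset\Xi$ with mesh size $\beta_V$, and draw $N$ independent samples from $P^*\in\mathscr P(\Xi)$. Let $\hat p_i$ be the fraction of the samples that are rounded to $\zeta_i$. For $r\ge0$ define

$$\mathcal P_N^V:=\Big\{\sum_ip_i\delta_{\zeta_i}:\ p\ge0,\ \sum_ip_i=1,\ \sum_i\hat p_i\,\phi(p_i/\hat p_i)\le r\Big\},$$

with the conventions $0\phi(0/0)=0$ and $0\phi(a/0)=a\lim_{\tau\to\infty}\phi(\tau)/\tau$ for $a>0$. As in [1], $\phi(\tau)$ is one of

$$\tau\ln\tau-\tau+1,\quad \tau-1-\ln\tau,\quad(\tau-1)\ln\tau,\quad\frac{(\tau-1)^2}{\tau},\quad(\tau-1)^2,\quad(\sqrt\tau-1)^2,\quad|\tau-1|.$$

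We use McDiarmid's inequality [6]: if a function $Y$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\operatorname{Prob}(Y\ge\mathbb EY+s)\le\exp(-2s^2/(Nc^2))$ for $s>0$.

**Proposition 2.2 (cf. [2, Proposition 3.1])** *Let $\sigma\in(0,1)$ and $\Delta:=\min\{2,(\sqrt V+\sqrt{2\ln(1/\sigma)})/\sqrt N\}$. With probability at least $1-\sigma$,*

$$\mathbb H(\mathcal P_N^V,\{P^*\};\mathsf{dl}_K)\le\beta_V+\frac D2\big(\max\{2\sqrt r,r\}+\Delta\big). \tag{2.4}$$

**Proof.** Let $p^*$ be the weight vector of $(P^*)^\pi$, and let $p$ be that of some $Q\in\mathcal P_N^V$. After adding a constant, a 1-Lipschitz function is bounded by $D/2$ in absolute value. Therefore

$$\mathsf{dl}_K(Q,P^*)\le\beta_V+\frac D2\big(\|p-\hat p\|_1+\|\hat p-p^*\|_1\big).$$

The first six choices of $\phi$ dominate $(\sqrt\tau-1)^2$. For the first two this follows from $1-1/\sqrt\tau\le\ln\sqrt\tau\le\sqrt\tau-1$. The third is their sum, and for the fourth and fifth one factors $\tau-1=(\sqrt\tau-1)(\sqrt\tau+1)$. In these six cases the Cauchy–Schwarz inequality gives

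$$\|p-\hat p\|_1\le2\Big(\sum_i(\sqrt{p_i}-\sqrt{\hat p_i})^2\Big)^{1/2}\le2\sqrt r.$$

For the last choice, $\|p-\hat p\|_1\le r$ by definition.

Finally, $Y:=\|\hat p-p^*\|_1\le2$ has mean at most $\sum_i\sqrt{p_i^*/N}\le\sqrt{V/N}$. McDiarmid's inequality with $c=2/N$ shows that $Y\le\Delta$ with probability at least $1-\sigma$. ■

## 3 Discretization of the two-stage DRO

Let $J(x):=\sup_{P\in\mathcal P}\mathbb E_P[F(x,\xi)]$, with minimum $\vartheta^*$ and set of minimizers $S^*$ over $X$. Define $J_N$, $\vartheta^N$ and $S^N$ in the same way from $\mathcal P_N$, and put $\mathbb D(S^N,S^*):=\sup_{x\in S^N}d(x,S^*)$. The passage from ambiguity sets to these quantities is standard, cf. [4, 8].

**Theorem 3.1 (cf. [1, Theorem 3.3])** *Let $F(\cdot,\xi)$ be continuous for each $\xi\in\Xi$, and let $F(x,\cdot)$ be $\kappa$-Lipschitz for each $x\in X$. Let $\mathcal P,\mathcal P_N\subset\mathscr P(\Xi)$ be nonempty with $\mathbb H(\mathcal P_N,\mathcal P;\mathsf{dl}_K)\le\eta_N$. Then*

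$$|\vartheta^*-\vartheta^N|\le\kappa\eta_N,$$

*and $\mathbb D(S^N,S^*)\to0$ if $\eta_N\to0$. If also $J(x)\ge\vartheta^*+u\,d(x,S^*)^\nu$ on $X$ for some $u,\nu>0$, then*

$$\mathbb D(S^N,S^*)\le(2\kappa\eta_N/u)^{1/\nu}.$$

*The following choices of $\eta_N$ are admissible:*

*(i) $(1+L\rho D/\epsilon_0)\beta_N$, under the hypotheses of Theorem 2.1 or Corollary 2.1;*

*(ii) $3\beta_N+|r-r_N|$, for $\mathcal P=B(P,r)$ and $\mathcal P_N=B_N(P^\pi,r_N)$;*

*(iii) the right-hand side of (2.4), with probability at least $1-\sigma$, for $\mathcal P=\{P^*\}$ and $\mathcal P_N=\mathcal P_N^V$.*

**Proof.** The hypotheses make $F$ bounded on $X\times\Xi$. By dominated convergence, $J$ and $J_N$ are suprema of continuous functions. They are thus lower semicontinuous and attain their minima.

The definitions of $\mathsf{dl}_K$ and $\mathbb H$ give $|J-J_N|\le\kappa\eta_N$ on $X$, which proves the first bound. For $x\in S^N$ we obtain

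$$J(x)\le\vartheta^N+\kappa\eta_N\le\vartheta^*+2\kappa\eta_N.$$

Under the growth condition this is the second bound. If $\eta_N\to0$, it shows that every cluster point of a sequence $x_N\in S^N$ lies in $S^*$, so $\mathbb D(S^N,S^*)\to0$ by compactness of $X$. Items (i)–(iii) follow from Section 2. ■

In case (iii), suppose that $V$ and $r$ depend on $N$ so that $\beta_V$, $r$ and $V/N$ tend to zero. Taking $\sigma=N^{-2}$ and applying the Borel–Cantelli lemma then gives almost sure convergence.

These bounds are no larger than those of [1, Theorem 3.3], provided that the leading constant $L$ there is read as our $\kappa$. We have made this Lipschitz hypothesis explicit because the printed hypotheses of that theorem give no modulus for $f_1$ in $\xi$, and one is needed. Indeed, in Example 2.1 with $v=0$ and $f_1(x,\xi)=-m\|\xi-a\|$, $m>0$, the gap $\vartheta^*-\vartheta^N$ is positive and proportional to $m$. Theorem 2.1 is not affected by this point.

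## Appendix

The Hoffman lemma [1, Lemma 3.1] was not used above. It follows from the same mixture, which in this form is Robinson's argument [11]. Write $\mathsf{dl}_{TV}(P,Q):=\sup_{|g|\le1}|\mathbb E_P[g]-\mathbb E_Q[g]|$, the supremum being over Borel functions.

**Lemma A.1** *Let (2.2) hold, let $\tilde\Xi$ be a Borel set with $\bar\Xi\subset\tilde\Xi\subset\Xi$, and let $\Psi$ be integrable under $Q\in\mathscr P(\tilde\Xi)$. Then*

$$\mathsf{dl}_{TV}\big(Q,\mathcal P\cap\mathscr P(\tilde\Xi)\big)\le\frac2{\epsilon_0}\,d(\mathbb E_Q[\Phi],\mathcal K).$$

**Proof.** Let $k$ be the point of $\mathcal K$ nearest to $\mathbb E_Q[\Phi]$. Write $k-\mathbb E_Q[\Phi]=tz$ with $t:=d(\mathbb E_Q[\Phi],\mathcal K)/\epsilon_0$ and $\|z\|\le\epsilon_0$, and take $R$ from (2.2). The measure $Q':=(Q+tR)/(1+t)\in\mathscr P(\tilde\Xi)$ satisfies

$$(1+t)\,\mathbb E_{Q'}[\Phi]=k+t(\mathbb E_R[\Phi]-z)\in\mathcal K$$

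and $\mathsf{dl}_{TV}(Q,Q')\le2t$. ■

The distance to $\mathcal K$ is at most the norm of the equality residuals plus the norm of the positive parts of the inequality residuals. This gives the form stated in [1], without the weak compactness assumed there.
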